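# CRITICAL STEP SIZES IN RANDOMIZED FORWARD-BACKWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an affine variational inequality with positive definite matrix $M$, Chen and Rockafellar showed that forward-backward splitting in the metric of the symmetric part of $M$ admits a step size depending only on the skewness of $M$. We ask what becomes of this when the metric is cut down to its block diagonal and each iteration updates one of $p$ blocks, drawn uniformly at random. Fix $0<\phi<\pi/2$, and consider all problems with skewness at most $\tan\phi$, block-separable convex terms or constraints, and blocks of any dimension. We prove that the supremum of the step sizes in $(0,1]$ that guarantee mean-square convergence is $p^{-2\phi/(\pi+2\phi)+o(1)}$ as $p\to\infty$. For smaller powers of $p$, convergence is linear at an explicit rate. For larger powers, there are linear complementarity problems on which the expected error grows exponentially.

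**Key words.** Forward-backward splitting, randomized block-coordinate methods, variational inequalities, linear complementarity, skewness, step sizes

**AMS subject classifications.** 90C33, 65K15, 47H05

## 1. INTRODUCTION.

Our subject is the solution, by decomposition, of the generalized equation
$$0\in M\bar x+q+\partial g(\bar x),\qquad g(x)=g_1(x^1)+\cdots+g_p(x^p).\tag{1.1}$$
Here $x=(x^1,\dots,x^p)\in\mathbb R^n$ is divided into $p$ blocks, the functions $g_i$ are proper, lsc and convex, and $M$ is positive definite but need not be symmetric. If the $g_i$ are indicators, (1.1) is an affine variational inequality over a product set. If that set is $\mathbb R^n_+$, it is a linear complementarity problem.

Forward-backward splitting with step size $\lambda$ and implementation matrix $H$ iterates the mapping
$$S_\lambda(x)=(H+\lambda\partial g)^{-1}\big(Hx-\lambda(Mx+q)\big).$$
Let $M_s$ and $M_a$ be the symmetric and antisymmetric parts of $M$. Chen and Rockafellar [1, Thm. 3.3] showed that for $H=M_s$ the method is governed by the single number
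$$\operatorname{skew}(M)=\|M_s^{-1/2}M_aM_s^{-1/2}\|.$$
If $\operatorname{skew}(M)=\tan\phi$, the step size $\cos^2\phi$ gives the contraction factor $\sin\phi$, whatever the dimension and conditioning of the problem. As they point out, this is practical only when backward steps in the metric of $M_s$ are easy, for instance when $M_s$ is block diagonal.

When $M_s$ couples the blocks, there is a familiar substitute. Take $H$ to be the *block-diagonal part* of $M_s$, draw $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,p\}$, and set
$$x_{k+1}^i=\begin{cases}S_\lambda(x_k)^i&\text{if } i=i_k,\\ x_k^i&\text{otherwise.}\end{cases}\tag{1.2}$$
Each iteration then solves a convex minimization problem in one block. Does skewness still determine a safe step size? If not, how must the step size depend on $p$?

For symmetric $M$, (1.2) is randomized block-coordinate descent, and $\lambda=1$ works for every $p$; see Leventhal and Lewis [2], Nesterov [3], and, for general $g$, Richtárik and Takáč [4]. Frommer and Szyld [5] treat nonsymmetric linear equations under generalized diagonal dominance. For the general problem (1.1), the closest results we know are those of Combettes and Pesquet [6], [7]. Their cocoercivity condition asks here for
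$$\lambda<\frac{2}{(1+\operatorname{skew}(M)^2)L},\qquad\text{where } M_s\preceq LH.\tag{1.3}$$
The constant $L$ can be almost $p$. Thus this guarantee is of order $1/p$ however small the skewness is. Block methods with extrapolation or variance reduction, such as those of Kotsalis, Lan and Li [8] and Diakonikolas [9], cover much wider classes of mappings, but they alter the iteration.

We show that the true answer is a fractional power of $p$, with skewness entering the *exponent*. For problems with $\operatorname{skew}(M)\le\tan\phi$, where $0<\phi<\pi/2$ is fixed, the critical step size for mean-square convergence is
$$p^{-\alpha+o(1)},\qquad \alpha=\frac{2\phi}{\pi+2\phi}.\tag{1.4}$$
Skewness $1$, for example, gives $\alpha=1/3$. Since always $\alpha<1/2$, the order $1/p$ is too cautious at every fixed level of skewness. Since always $\alpha>0$, the independence of $p$ found in the symmetric case is lost under arbitrarily small asymmetry.

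Section 2 proves convergence. The argument uses multipliers of the type introduced by Zames and Falb [10] and brought into the analysis of algorithms by Lessard, Recht and Packard [11]. We combine a multiplier of fractional order with a Fenchel gap, a device related to the gap functions of Fukushima [12] and the analysis of Shalev-Shwartz and Zhang [13]. The passage from summable errors to a linear rate follows Datko [14]. Section 3 constructs the divergent problems, and Section 4 deduces (1.4).

We restrict attention to affine forward mappings, uniform sampling and constant step sizes. The examples use blocks whose dimension grows with $p$, and they diverge in expectation. We do not determine the critical step size for scalar blocks alone, nor for almost sure convergence alone.

## 2. GLOBAL CONVERGENCE IN MEAN SQUARE.

**Basic Assumptions (A).** *The functions $g_i$ are proper, lsc and convex. The matrix $M_s$ is positive definite, and $\operatorname{skew}(M)\le s=\tan\phi$ with $0\le\phi<\pi/2$. The matrix $H$ is the block-diagonal part of $M_s$, and $\mu,L>0$ satisfy $\mu H\preceq M_s\preceq LH$. The starting point $x_0$ lies in $\operatorname{dom}g$.*

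Necessarily $\mu\le1\le L$, and by the Cauchy–Schwarz inequality one can always take $L=p$. Problem (1.1) has a unique solution $\bar x$ by strong monotonicity. For real or complex vectors we write $\|v\|_M^2=v^*M_sv$. We measure the error by
$$V(x)=g(x)-g(\bar x)+\langle M\bar x+q,x-\bar x\rangle+\tfrac12\|x-\bar x\|_M^2\ \ge\ \tfrac12\|x-\bar x\|_M^2 .$$
Let $\Sigma=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le s\operatorname{Re}\zeta\}$, a convex cone.

**Proposition 2.1** (skewness as an angle). *Suppose $M_s$ is positive definite. Then $\operatorname{skew}(M)\le s$ if and only if $v^*Mv\in\Sigma$ for all $v\in\mathbb C^n$. In that case $|v^*Mv'|\le\sqrt{1+s^2}\,\|v\|_M\|v'\|_M$.*

*Proof.* The matrix $M_s^{-1/2}MM_s^{-1/2}$ is normal. Its eigenvalues have the form $1+it$ with $t$ real, and the largest $|t|$ is $\operatorname{skew}(M)$. □

For the proofs in this section we translate $\bar x$ to the origin, absorb affine terms into the $g_i$, and change variables within the blocks. We may then assume
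$$\bar x=0,\qquad q=0,\qquad H=I,\qquad g_i\ge0=g_i(0).$$
The conjugate satisfies $g^*\ge0=g^*(0)$ as well. With each $x$ we associate
$$z=S_\lambda(x),\qquad d=z-x,\qquad y=-Mx-d/\lambda\in\partial g(z).\tag{2.1}$$
These are Lipschitz functions of $x$ that vanish at $0$. Since $g(z)+g^*(y)=\langle y,z\rangle$, there is a constant $C$ with $V(x_{k+1})\le CV(x_k)$ for every choice of $i_k$.

Let the iterations occur at the times of an independent Poisson process of rate $p$. This defines processes $x(t),z(t),d(t),y(t)$, and their expectations are differentiated by means of the generator
$$\mathcal Lf(x)=\sum_i\big[f(x+\Pi_id)-f(x)\big],$$
where $\Pi_i$ is the projection onto block $i$. Directly,
$$\mathcal Lx=d,\qquad \mathcal Lg=g(z)-g(x)\le\langle y,d\rangle,\qquad \mathcal L\tfrac12\|x\|^2=\langle x,d\rangle+\tfrac12\|d\|^2.\tag{2.2}$$
For $\epsilon>0$ and $\sigma=\epsilon+i\xi$, put
$$[f]=\mathbb E\int_0^\infty e^{-2\epsilon t}f(t)\,dt,\qquad \hat f(\sigma)=\int_0^\infty e^{-\sigma t}f(t)\,dt.$$
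Let $\epsilon_0\in[0,\infty)$ be the infimum of the $\epsilon>0$ such that $[V(x)]<\infty$ for every $x_0\in\operatorname{dom}g$. Integrals in $\xi$ are over $\mathbb R$, and powers of $\sigma$ are principal values.

**Proposition 2.2** (dissipation inequalities). *Under (A), normalized as above, let $\lambda>0$, $\epsilon>\epsilon_0$ and $0<\gamma<1$. Then*
$$[g(x)]\le g(x_0)+[g(z)],\tag{2.3}$$
$$\tfrac12[\|d\|^2]+\lambda\big[g(z)+\|x\|_M^2+\langle d,Mx\rangle\big]\le\tfrac12\|x_0\|^2,\tag{2.4}$$
$$\frac1{2\pi}\int\mathbb E\operatorname{Re}\Big\{\sigma^\gamma\big(\|\hat d\|^2+\lambda\hat d^{\,*}M\hat x\big)\Big\}\,d\xi\le\lambda g(x_0).\tag{2.5}$$

*Proof.* If $\Gamma(t)\ge0$ and $\frac{d}{dt}\mathbb E\Gamma\le\mathbb Ef$, with $[|f|]<\infty$, then $[f]\ge-\Gamma(0)$. This follows by differentiating $e^{-2\epsilon t}\mathbb E\Gamma$. The choice $\Gamma=g(x)$ gives (2.3). The choice $\Gamma=\frac12\|x\|^2$ gives $-[\langle x,d\rangle]\le\frac12[\|d\|^2]+\frac12\|x_0\|^2$. Together with
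$$\lambda g(z)\le\lambda\langle y,z\rangle=-\langle d+\lambda Mx,\ x+d\rangle,$$
this proves (2.4).

For $a>0$ define
$$y_a(t)=\int_0^tae^{-a(t-t')}y(t')\,dt',\qquad \psi_a(t)=\int_0^tae^{-a(t-t')}g^*(y(t'))\,dt'.$$
Convexity and $g^*(0)=0$ give $\psi_a\ge g^*(y_a)$. By Fenchel's inequality, therefore,
$$\Gamma_a=g(x)+\psi_a-\langle x,y_a\rangle\ge0 .$$
Since $z\in\partial g^*(y)$, we have
$$\dot\psi_a=a\big(g^*(y)-\psi_a\big)\le a\big(g^*(y)-g^*(y_a)\big)\le a\langle z,y-y_a\rangle .$$
From (2.2) and $\dot y_a=a(y-y_a)$ it follows that
$$\begin{aligned}\frac{d}{dt}\mathbb E\Gamma_a&\le\mathbb E\big\{\langle y,d\rangle+a\langle z,y-y_a\rangle-\langle d,y_a\rangle-a\langle x,y-y_a\rangle\big\}\\&=(1+a)\,\mathbb E\langle d,y-y_a\rangle .\end{aligned}$$
Hence $[\langle d,y-y_a\rangle]\ge-g(x_0)/(1+a)$. By Plancherel's theorem this says
$$\frac1{2\pi}\int\mathbb E\operatorname{Re}\Big\{\frac{\sigma}{\sigma+a}\,\hat d^{\,*}\hat y\Big\}\,d\xi\ge-\frac{g(x_0)}{1+a}.$$
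Integrate over $a>0$ against $\pi^{-1}\sin(\pi\gamma)\,a^{\gamma-1}da$. This turns $\sigma/(\sigma+a)$ into $\sigma^\gamma$ and $1/(1+a)$ into $1$. Substituting $-\lambda\hat y=\hat d+\lambda M\hat x$ yields (2.5).

It remains to justify the exchange of integrals. If $f$ is any of the Lipschitz functions $x,d,y$ of the state, then $\sigma\hat f$ is the sum of $f(0)$, the transform of $\mathcal Lf$, and a martingale integral. Since $\epsilon>\epsilon_0$, each has second moment bounded uniformly in $\xi$. Thus $\mathbb E\|\hat f\|^2=O(|\sigma|^{-2})$. Also $\int_0^\infty|\sigma/(\sigma+a)|\,a^{\gamma-1}da=O(|\sigma|^\gamma)$. As $\gamma<1$, the integrals converge absolutely. □

**Theorem 2.3** (step size and global rate). *Under (A), choose $\gamma$ with $2\phi/\pi<\gamma<1$, and let*
$$\delta=\min\Big\{\sin\Big(\frac{\pi\gamma}2-\phi\Big),\ \cos\frac{\pi\gamma}2\Big\},\qquad \tau=\frac{\delta}{2(1+s^2)}.$$
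*If $\lambda>0$ satisfies*
$$\lambda^{1+\gamma}L^\gamma\le\tfrac12\tau^2\sin\pi\gamma,\tag{2.6}$$
*then the iterates (1.2) converge to $\bar x$ almost surely and in mean square, with*
$$\mathbb EV(x_k)\le\frac{2p}{\lambda\mu}\Big(1-\frac{\lambda\mu}{2p}\Big)^kV(x_0).\tag{2.7}$$

*Proof.* Condition (2.6) implies $\lambda\le\tau<1$. Fix $\epsilon>\epsilon_0$, and put $\rho=|\sigma|$ and $\chi=\sqrt{1+s^2}$. By (2.2), the process $X(t)=x(t)-x_0-\int_0^td(t')\,dt'$ is a martingale, and
$$\sigma\hat x=\hat d+w,\qquad w=x_0+\int_0^\infty e^{-\sigma t}\,dX(t).$$
The diagonal blocks of $M_s$ are identity matrices, so $\sum_i\|\Pi_id\|_M^2=\|d\|^2$. The martingale isometry therefore gives, for every $\xi$,
$$\mathbb E\|w\|_M^2=\|x_0\|_M^2+[\|d\|^2].\tag{2.8}$$

Add $\tau$ times (2.4) to (2.5). Plancherel's theorem gives
$$\frac\tau2[\|d\|^2]+\tau\lambda[g(z)]+\frac1{2\pi}\int\mathbb EQ\,d\xi\le\frac\tau2\|x_0\|^2+\lambda g(x_0),\tag{2.9}$$
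where
$$Q=\operatorname{Re}(\sigma^\gamma)\|\hat d\|^2+\lambda\operatorname{Re}\big\{\sigma^{\gamma-1}\hat d^{\,*}M(\hat d+w)\big\}+\tau\lambda\big(\|\hat x\|_M^2+\operatorname{Re}\hat d^{\,*}M\hat x\big).$$

We bound the three terms of $Q$ from below. The first is at least $\delta\rho^\gamma\|\hat d\|_M^2/L$. Since $|\arg\sigma^{\gamma-1}|\le(1-\gamma)\pi/2$, Proposition 2.1 shows that the second is at least
$$\lambda\rho^{\gamma-1}\big(\delta\|\hat d\|_M^2-\chi\|\hat d\|_M\|w\|_M\big).$$
For the third we use
$$\|\hat x\|_M^2+\operatorname{Re}\hat d^{\,*}M\hat x\ge\tfrac12\|\hat x\|_M^2-\rho^{\gamma-1}\big(\chi^2\|\hat d\|_M^2+\chi\|\hat d\|_M\|w\|_M\big).$$
When $\rho\le1$, this follows from Young's inequality and $\rho^{\gamma-1}\ge1$. When $\rho\ge1$, it follows from $\hat x=(\hat d+w)/\sigma$ and $\rho^{-1}\le\rho^{\gamma-1}$.

Because $\tau\chi^2=\delta/2$ and $\tau<1$, these bounds add up to
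$$\begin{aligned}Q&\ge\frac{\tau\lambda}2\|\hat x\|_M^2+\rho^{\gamma-1}\Big(\frac{\delta(\rho+\lambda L)}{2L}\|\hat d\|_M^2-2\lambda\chi\|\hat d\|_M\|w\|_M\Big)\\&\ge\frac{\tau\lambda}2\|\hat x\|_M^2-\frac{\lambda^2L}{\tau}\,\frac{\rho^{\gamma-1}}{\rho+\lambda L}\,\|w\|_M^2 .\end{aligned}$$
We have $\rho\ge|\xi|$, and
$$\frac{\lambda^2L}{\tau}\cdot\frac1{2\pi}\int\frac{|\xi|^{\gamma-1}}{|\xi|+\lambda L}\,d\xi=\frac{\lambda^{1+\gamma}L^\gamma}{\tau\sin\pi\gamma}\le\frac\tau2 .$$
By (2.8), the terms in $[\|d\|^2]$ thus cancel in (2.9), leaving
$$[g(z)]+\tfrac12[\|x\|_M^2]\le\frac{\|x_0\|^2+\|x_0\|_M^2}{2\lambda}+\frac{g(x_0)}\tau .$$
Now use (2.3), the inequality $\mu\|x_0\|^2\le\|x_0\|_M^2$, and $\lambda\le\tau<1$. We obtain
$$[V(x)]\le C_0V(x_0),\qquad C_0=\frac2{\lambda\mu}.\tag{2.10}$$

By monotone convergence, (2.10) holds also at $\epsilon=\epsilon_0$, for all $x_0\in\operatorname{dom}g$. The Markov property then shows that
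$$\Phi(t)=\int_t^\infty e^{-2\epsilon_0t'}\,\mathbb EV(x(t'))\,dt'$$
satisfies $\Phi\le-C_0\dot\Phi$. Hence $\Phi(t)\le e^{-t/C_0}\Phi(0)$. If $\epsilon_0$ were positive, $[V(x)]$ would be finite for some smaller $\epsilon$ and all $x_0$, contrary to the definition of $\epsilon_0$. So $\epsilon_0=0$.

The mean time between iterations is $1/p$, so (2.10) at $\epsilon=0$ reads $\sum_k\mathbb EV(x_k)\le pC_0V(x_0)$. By the Markov property, the tails $\Phi_k=\sum_{j\ge k}\mathbb EV(x_j)$ satisfy $\Phi_k\le pC_0(\Phi_k-\Phi_{k+1})$. This gives (2.7). Summability gives almost sure convergence. □

**Corollary 2.4** (power-law step size). *For each $s>0$ there is $c(s)>0$ such that, under (A) and with $\alpha$ as in (1.4), the conclusions of Theorem 2.3 hold whenever*
$$0<\lambda\le\frac{c(s)}{L^{\alpha}(1+\log L)^2}.$$

*Proof.* Let $\gamma_0=2\phi/\pi$ and $\gamma=\gamma_0+(1-\gamma_0)/(2+\log L)$. The right side of (2.6) is then at least a positive constant, depending only on $s$, times $(1+\log L)^{-2}$. If $\lambda L^\alpha\le1$, the left side is at most $e(\lambda L^\alpha)^{1+\gamma_0}\le e\lambda L^\alpha$. □

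## 3. DIVERGENT COMPLEMENTARITY PROBLEMS.

In this section we fix $s=\tan\phi>0$ and $0<\beta<\alpha$, and we construct a divergent problem for each large $p$ and each $\lambda\in[p^{-\beta},1]$. Choose $\gamma<2\phi/\pi$ with $\gamma>0$ and $\beta<\gamma/(1+\gamma)$.

Informally, the iterates deposit mass at successive sites around a ring. The skewness of $M$ lets this moving front gain energy. A small number of scalar blocks push a counter upward in equal increments, and the other blocks run it back down. The value of the counter modulo a fixed integer determines which sites may receive mass, and this keeps the front from spreading.

We begin with the interaction between sites. Let $a_0,a_1,\dots$ be the Taylor coefficients of $(1-\zeta)^{-\gamma}$. They satisfy $0<a_j\le a_0=1$ and $\sum_{j\le J}a_j\asymp J^\gamma$. For an integer $D\ge2$, set $a_j=-32/D$ when $-D\le j<0$, and $a_j=0$ when $j<-D$. For even $N$, define a circulant matrix $A$, indexed by $\mathbb Z_N$, by
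$$(Az)_j=\sum_{|t|<N/2}\Big(1-\frac{2|t|}N\Big)a_t\,z_{j+t}.$$
Let $\omega$ be the average entry of $A$, and let $G=A-\omega\mathbf 1\mathbf 1^\top$.

**Proposition 3.1** (a sectorial interaction). *For $D$ fixed and large enough, $v^*Gv\in\Sigma$ for all $v\in\mathbb C^N$, and $N\omega\asymp N^\gamma$ as $N\to\infty$.*

*Proof.* The $a_j$ are the Fourier coefficients of the integrable function
$$(1-\zeta)^{-\gamma}-\frac{32}D\sum_{j=1}^D\zeta^{-j},\qquad|\zeta|=1.$$
The first term has argument at most $\pi\gamma/2<\phi$ in absolute value. The second has modulus at most
$$32\min\Big\{1,\frac2{D|1-\zeta|}\Big\}\le32\Big(\frac2D\Big)^\gamma|1-\zeta|^{-\gamma}.$$
For large $D$ the function therefore takes its values in $\Sigma$. The eigenvalues of $A$ are values of one of its Fejér means, so they lie in $\Sigma$ too. Passing to $G$ replaces one eigenvalue by $0$, and $G$ is normal. Finally, $N\omega$ is the row sum of $A$, which is of order $N^\gamma$. □

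Fix such a $D$, and an integer $m\ge D+3$ with $a_0+\cdots+a_{m-2}\ge130$. From now on, $O$, $o$ and $\asymp$ refer to $p\to\infty$. They depend only on the constants fixed so far, and not on $\lambda$ or the iteration count. Set
$$\ell=\lceil(\log p)^2\rceil,\qquad \nu=\tfrac12\min\{\lambda,p^{-\beta/3}\},\qquad N=2m\big\lceil(\ell^4/\nu)^{1/\gamma}\big\rceil,\qquad \eta=\frac{\nu\omega}{m\ell^2},$$
$$\bar h=3m\ell,\qquad \Lambda=\lceil\ell^7/\nu\rceil,\qquad R=\ell^2\Lambda,\qquad W=NR.$$
Then $\nu$ is smaller than any fixed power of $1/\ell$, and $e^{-\ell}$ is smaller than any fixed power of $1/p$. Since $\beta(1+1/\gamma)<1$, there is $\kappa>0$ such that, for large $p$,
$$\eta N\asymp\ell^2,\qquad W\le p^{1-\kappa},\qquad\text{and}\quad W\le p^{1/3}\ \text{ if }\lambda\ne2\nu.\tag{3.1}$$

**The problem.** Take $q=0$, and let $g$ be the indicator of the nonnegative orthant. Of the $p$ blocks, $\lceil p\ell/R\rceil$ are *scalar* blocks. The others are *vector* blocks, with coordinates indexed by pairs
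$$(h,j),\qquad 1\le h\le\bar h,\quad j\in\mathbb Z_N,\quad h+j\equiv0\pmod m.$$
We call $h$ the *level* and $j$ the *site*. A vector block has dimension $3\ell N\le p$. Define the linear forms
$$z_j(x)=\sum_{i\text{ vector}}\sum_hx^i_{hj},\qquad Z(x)=\sum_jz_j(x),$$
$$P(x)=\sum_{i\text{ vector}}\sum_{h,j}\Big(1+\frac{\nu h}{2m}\Big)x^i_{hj}-\sum_{i\text{ scalar}}x^i .$$
Let $c$ be the vector with entries $c_{hj}=1/h$. Put $E_i=I+\lambda\Lambda cc^\top$ for vector blocks, and $E_i=\lambda/\nu-1\ge1$ for scalar blocks. Define $M$ by
$$\langle x',Mx\rangle=P(x')P(x)+\ell^{-2}\langle z(x'),Gz(x)\rangle+\sum_i\langle x'^{\,i},E_ix^i\rangle.\tag{3.2}$$
By Propositions 2.1 and 3.1, $M_s$ is positive definite and $\operatorname{skew}(M)\le s$. The unique solution is $\bar x=0$.

Step $k$ leads from time $k$ to time $k+1$. We call it a scalar or vector step according to the type of block $i_k$. Let $K$ be the number of scalar steps taken so far. While $P>0$, define
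$$u=\frac{\nu P}m,\qquad r=\frac{\ell^{-2}\omega Z-P}u,\qquad \vartheta=mK-r,\qquad e_j=-(Az)_j .$$
Thus $u$ is a unit of mass, $r$ is the counter, and $\vartheta$ is the position of the front. Note that
$$\eta Z=u\,(1+\nu r/m).\tag{3.3}$$

For the starting point, put $N_0=\lceil1/\eta\rceil$. In one vector block, place mass $1$ at each of the sites $-N_0,\dots,-1$, at any admissible levels. Give one scalar block the value that makes $r=1/2$. This value lies between $0$ and $2N_0$. All other coordinates are zero. Initially, then, $\vartheta=-1/2$, $u=1+o(1)$ and $\|x_0\|_1\le3N_0$.

**Proposition 3.2** (the two kinds of step). *Suppose $x\ge0$ and $P>0$. A scalar step replaces $x^i$ by*
$$x^i_+=(1-\lambda+\nu)x^i+\nu P.\tag{3.4}$$
*A vector step replaces $x^i$ by a vector $x^i_+\ge0$ with the following property. Put*
$$\Theta=\Lambda\langle c,\,x^i_+-(1-\lambda)x^i\rangle,\qquad b^+=\|x^i_+\|_1/u,\qquad b^-=\|x^i\|_1/u .$$
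*Then for every pair $(h,j)$,*
$$h\Big(r-\frac h2+\frac{e_j}{\ell^2u}+\varepsilon_{hj}\Big)\le\frac\Theta u,\qquad \varepsilon_{hj}=O\Big(\frac{b^++b^-}\lambda\Big),\tag{3.5}$$
*with equality on the support of $x^i_+$.*

*Proof.* The update is characterized by
$$0\le x^i_+\ \perp\ (Mx)^i+\lambda^{-1}H_i(x^i_+-x^i)\ge0 .$$
For a scalar block, $(Mx)^i=-P+E_ix^i$ and $H_i=\lambda/\nu$, which gives (3.4). For a vector block,
$$(Mx)^i_{hj}=-u(r-h/2)-\ell^{-2}e_j+(E_ix^i)_{hj},$$
and $H_i$ is the sum of $\lambda\Lambda cc^\top$ and a matrix with entries $O(1)$. The terms containing $cc^\top$ add up to $\Theta c$. Collecting the remaining terms in $x^i$ and $x^i_+$ into $\varepsilon_{hj}$ gives (3.5). □

Call step $k$ a *repeat* if $i_{k'}=i_k$ for some $k'\ne k$ with $|k'-k|\le W$. Call the index sequence *regular for $J$ periods* if the following conditions hold for all stretches of steps that begin before time $JW$.

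- (R1) Any $R$ consecutive steps include at least one and at most $2\ell$ scalar steps.
- (R2) Any $R$ consecutive steps include at most $R\ell^{-9}$ repeats, and none if $\lambda\ne2\nu$.
- (R3) No index occurs more than $\ell$ times in $W$ consecutive steps.
- (R4) The two blocks that are nonzero in $x_0$ are not selected in the first $W$ steps.

**Proposition 3.3** (likelihood of regularity). *For large $p$ and every $J\ge1$, the index sequence is regular for $J$ periods with probability at least $2^{-J}$.*

*Proof.* Divide time into periods of length $W$. Let $\mathcal B_j$ be the event that a condition fails for a stretch beginning in period $j$. We claim that $\Pr(\mathcal B_j)=o(1)$, uniformly in $j$.

For a given stretch, the count in (R1) is binomial with mean $\ell+o(1)$, so (R1) fails with probability at most $e^{-\ell/4}$. Condition (R3) fails with probability at most $p(W/p)^\ell$.

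For (R2), condition on the indices outside the stretch but within distance $W$ of it, and reveal those inside in order. Each coincides with an index already seen with probability at most $3W/p\le\ell^{-10}$. The number of repeats in the stretch is at most twice the number of such coincidences. Chernoff's bound gives a failure probability at most $2^{-R\ell^{-9}/2}$.

These bounds remain $o(1)$ after summing over $W$ stretches. When $\lambda\ne2\nu$, the probability of any repeat in two consecutive periods is $O(W^2/p)=o(1)$ by (3.1). Condition (R4) fails with probability at most $2W/p$. This proves the claim.

The event $\mathcal B_j$ depends only on periods $j-1,\dots,j+2$, so it is independent of the collection of all but six of the other events. The Lovász local lemma [15] states that if each event has at most six such neighbors and probability at most $\theta(1-\theta)^6$, then $J$ of them are all avoided with probability at least $(1-\theta)^J$. Take $\theta=1/2$. □

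**Proposition 3.4** (propagation of the front). *Let $p$ be large, and suppose the index sequence is regular for $J$ periods. Then the following hold up to time $JW$.*

(a) *$P>0$ and $0.4\le r\le\bar h$.*

(b) *For $k'\le k''$, $\ u(k')\le2e^{-\ell\lfloor(k''-k')/W\rfloor}u(k'')$.*

(c) *Each vector step has $\Theta\le\bar h^2u$, and its output is supported on pairs $(h,j)$ with $|h-r|\le2/3$ and $j\equiv mK-h\pmod N$.*

*Proof.* We argue by induction. Suppose (a) and (b) hold through time $k<JW$, and (c) holds for the steps before $k$. Every estimate below is derived from these hypotheses alone, so the implied constants do not depend on $k$. The estimates are equally valid at all earlier times.

*Step 1: old contents of a block.* By (c), an update of a vector block raises $\langle c,x^i\rangle$ by at most $\bar h^2u/\Lambda$. By (3.4), an update of a scalar block raises $x^i$ by at most $mu$. Group the earlier updates of the selected block by age, in intervals of length $W$, and apply (R3) and (b). For a vector block we get
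$$\langle c,x^i\rangle=O(\ell^3u/\Lambda),\qquad b^-=O(\ell^4/\Lambda),\tag{3.6}$$
and for a scalar block $x^i=O(\ell u)$.

If the step is not a repeat, the youngest group is empty, and $\|x^i\|_1=O(e^{-\ell/2}u)$ for either kind of block. The initial contents do not affect these bounds. Indeed they have size $O(p)$, and by (R4) they are not encountered before time $W$.

*Step 2: motion of the front.* Write $r=(m/\nu)(\ell^{-2}\omega Z/P-1)$.

In a scalar step $Z$ is unchanged, and $\Delta P=-mu+(\lambda-\nu)x^i$. The last term is $O(\nu\ell u)$, because either $\lambda=2\nu$ or the step is not a repeat. Hence $\Delta r=m+O(\nu\ell)$, and so $\Delta\vartheta=O(\nu\ell)$.

In a vector step satisfying (c), both $b^+$ and $b^-$ are $O(\ell^4/\Lambda)$. Moreover
$$\Delta Z=u(b^+-b^-),\qquad \Delta P=\Delta Z+O(\nu\ell)\,u(b^++b^-).$$
Since $\ell^{-2}\omega=o(1)$, each of $\Delta\vartheta$ and $\eta^{-1}\Delta\log Z$ equals $(1+o(1))b^++O(b^-)$.

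By Step 1 and (R2), the sum of $b^-$ over any $R$ consecutive steps is $O(\ell^{-3})$. So is the sum of the errors from scalar steps.

Now take any interval of $T$ steps ending by time $k$, and let $B$ be the sum of $b^+$ over its vector steps. Then
$$\Delta\vartheta=(1+o(1))B+O\big(\ell^{-3}\lceil T/R\rceil\big),$$
and the same holds for $\eta^{-1}\Delta\log Z$. On the other hand, (R1) and $r=O(\ell)$ give
$$\Delta\vartheta\ge m\lfloor T/R\rfloor-O(\ell).\tag{3.7}$$
Use (3.7) to eliminate $T$, and (3.3) to pass from $Z$ to $u$. The result is
$$\Delta\vartheta=(1+o(1))B+o(1),\qquad \Delta\log u=(1+o(1))\,\eta\,\Delta\vartheta+o(1).\tag{3.8}$$
In particular, the front never retreats by more than $o(1)$.

*Step 3: mass at a site.* Assign the mass written at $(h,j)$ to the *integer* site $mK-h$, and the initial mass to the integers $-N_0,\dots,-1$. By (c), site $j$ receives mass only when $|\vartheta-j|\le2/3$. It receives all the mass written while $|\vartheta-j|<1/3$. Sites beyond $\vartheta+1$ are therefore empty.

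Let $u_j$ be the value of $u$ at the first time when $\vartheta\ge j-2/3$. By (3.8), $u_j\le(1+o(1))u$, and $u_j$ changes by a factor $1+o(1)$ when $j$ changes by $O(1)$. Also by (3.8), the total written at site $j$ is at most $(4/3+o(1))u_j$. If $0\le j\le\vartheta-1$, it is at least $(2/3-o(1))u_j$. Of the initial sites, only $-1$ can receive more mass, and it receives at most $1/6+o(1)$.

Suppose $j\ge\vartheta-N/4$. By (3.7), all deposits at $j$ were made within the last $W$ steps, during a stretch of $O(\ell R)$ steps. Such a deposit can have been overwritten only if the step that made it is a repeat. By (R2), the total overwritten is at most
$$O(\ell)\cdot R\ell^{-9}\cdot O(\ell^4u_j/\Lambda)=o(u_j).$$
If also $j<0$, then $k<W$, and the initial mass is intact by (R4). Thus every site has mass at most $2u_j$, and
$$\text{site } j \text{ has mass at least } u_j/2\quad\text{if}\quad\max\{-N_0,\ \vartheta-N/4\}\le j\le\vartheta-1.\tag{3.9}$$

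Any mass now at sites $j<\vartheta-N/4$ was already present when the front first reached $\vartheta-N/5$. Since $\eta N\asymp\ell^2$, (3.8) and (3.3) show that its total is $O(e^{-\ell}u/\eta)=o(u)$.

*Step 4: the interaction near the front.* Discarding this old mass changes each $e_j$ by $o(u)$. Represent the elements of $\mathbb Z_N$ by the integers in $(\vartheta-7N/8,\ \vartheta+N/8]$. The remaining mass lies in $[\vartheta-N/4,\ \vartheta+1]$, and the coefficients of $A$ are supported in $[-D,N/2)$, so there is no wraparound. The $D$ sites before $j$ contribute positively to $e_j$, each with weight $(1+o(1))32/D$. The sites from $j$ onward contribute nonpositively. We claim that
$$\begin{cases}e_j\le65u&\text{for all } j,\\ e_j\ge u&\text{if } |j-\vartheta|\le1,\\ e_j\le o(u)&\text{if } |j-\vartheta|\ge m-1.\end{cases}\tag{3.10}$$

The first bound follows from the upper bound on the masses.

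For the second, (3.9) applies to the sites $j-D,\dots,j-2$, which contribute at least $(8-o(1))u$. At most three sites from $j$ onward are occupied, and they subtract at most $(6+o(1))u$.

For the third, the positive contribution is zero if $j\ge\vartheta+m-1$ or $j\le-N_0$, and it is $o(u)$ if $j<\vartheta-N/4$. In the remaining case it is at most $(64+o(1))u_j$. But then (3.9) applies to the sites $j,\dots,j+m-2$, and by the choice of $m$ they subtract at least $(65-o(1))u_j$.

*Step 5: verification of* (c) *for step $k$.* Suppose this is a vector step. If $x^i_+=0$, then $\Theta\le0$. If $\Theta>0$, equality holds in (3.5) at some pair, and (3.10) gives
$$\Theta/u\le\bar h^2/2+O(\ell^{-1})+O\big(\ell(b^++b^-)/\lambda\big).$$
By (3.6), $b^++b^-\le\bar h\Theta/(\Lambda u)+O(\ell^4/\Lambda)$. Since $\lambda\Lambda\ge\ell^7$, we conclude that $\Theta\le\bar h^2u$. Consequently $b^+=O(\ell^4/\Lambda)$ and $\varepsilon_{hj}=O(\ell^{-3})$.

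Let $h_0$ be a level nearest to $r$, so that $|h_0-r|\le0.6$. The site $mK-h_0$ lies within distance $1$ of $\vartheta$. Hence (3.5) and (3.10) give
$$\Theta/u\ge h_0r-h_0^2/2.\tag{3.11}$$
If $(h,j)$ is in the support of $x^i_+$, they also give $\Theta/u\le hr-h^2/2+O(\ell^{-1})$. Thus $(h-r)^2\le(h_0-r)^2+o(1)$, and $|h-r|\le2/3$.

For this $h$, the site $mK-h$ lies within distance $1$ of $\vartheta$. Every other admissible site is congruent to it modulo $m$, and so lies at distance at least $m-1$ from $\vartheta$. By (3.10), the bracket in (3.5) is larger at $mK-h$ than at any of these others, by at least $(1-o(1))\ell^{-2}-O(\ell^{-3})>0$. Therefore $j\equiv mK-h\pmod N$, and (c) is proved.

*Step 6: verification of* (a) *and* (b) *at time $k+1$.* The one-step formulas of Step 2 now apply to step $k$. They show that $P$ remains positive and $r$ remains $O(\ell)$. So (3.7) and (3.8) extend to time $k+1$. Together with $W=NR$ and $\eta N\asymp\ell^2$, they give (b).

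At a vector step with $r\ge1$, (3.11) gives $\Theta\ge u/2$, and hence $b^+\ge1/(2\Lambda)$. If $r\ge1$ throughout $R$ consecutive steps, then (3.8) and (R1) give $\Delta\vartheta\ge\ell^2/3$. This is impossible, because $\Delta\vartheta\le2m\ell+O(\ell)$ on such a stretch. So $r<1$ at some time among the last $R$, or else time $0$ is among them. Since that time there have been at most $2\ell$ scalar steps, and $\vartheta$ has fallen by at most $o(1)$. Hence $r(k+1)\le1+2m\ell+o(1)\le\bar h$.

Finally, suppose $r(k+1)<0.45$, and consider the last earlier time at which $r\ge0.45$. There has been no scalar step since then, so fewer than $R$ steps have elapsed. At a step with $r<0.45$, the left side of (3.5) is negative for every pair. Either $x^i_+=0$ or $\Theta<0$, and in both cases $b^+\le\bar hb^-$. Over this interval, therefore, $B=O(\ell^{-2})$. By (3.8), $r(k+1)\ge0.45-o(1)\ge0.4$. This completes the induction. □

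**Theorem 3.5** (divergence above the critical power). *Let $s=\tan\phi>0$ and $0<\beta<2\phi/(\pi+2\phi)$. For all sufficiently large $p$ and every $\lambda\in[p^{-\beta},1]$, there is a linear complementarity problem satisfying (A), with $p$ blocks each of dimension at most $p$, and a starting point $x_0\ne\bar x$, such that the iterates (1.2) satisfy*
$$\mathbb E\|x_k-\bar x\|_1\ \ge\ \frac1{14}\Big(\frac{e^{(\log p)^2}}2\Big)^{\lfloor k/p\rfloor}\|x_0-\bar x\|_1\qquad\text{for all } k.$$

*Proof.* Use the problem (3.2), and let $J=\lfloor k/W\rfloor\ge\lfloor k/p\rfloor$. By Proposition 3.3, the index sequence is regular for $J+1$ periods with probability at least $2^{-J-1}$. On that event, Proposition 3.4(b) and (3.3) give
$$\|x_k\|_1\ge Z\ge\big(\tfrac12-o(1)\big)e^{\ell J}N_0\ge\tfrac17e^{\ell J}\|x_0\|_1 .$$
Take expectations. □

The growth is not confined to rare index sequences. Regularity for one period has probability $1-o(1)$. So with probability tending to $1$, the error is multiplied by at least $e^{(\log p)^2}/7$ within the first $p$ iterations.

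## 4. THE CRITICAL STEP SIZE.

Call $\lambda\in(0,1]$ *safe* for $(p,s)$ if $\mathbb E\|x_k-\bar x\|^2\to0$ for every problem and starting point satisfying (A) with $p$ blocks, of any dimensions, and skewness at most $s$. Let $\lambda^*(p,s)$ be the supremum of the safe step sizes.

**Theorem 4.1** (exact exponent). *For every fixed $s>0$,*
$$\lim_{p\to\infty}\frac{\log\big(1/\lambda^*(p,s)\big)}{\log p}=\frac{2\arctan s}{\pi+2\arctan s}.$$
*The same limit holds if safety is required only for linear complementarity problems.*

*Proof.* Corollary 2.4 with $L=p$ gives $\lambda^*(p,s)\ge c(s)p^{-\alpha}(1+\log p)^{-2}$. For each $0<\beta<\alpha$, Theorem 3.5 gives $\lambda^*(p,s)\le p^{-\beta}$ for large $p$, using only linear complementarity problems. □

**Corollary 4.2** (no tolerance uniform in $p$). *For every $s>0$ and $\lambda\in(0,1]$, there is a linear complementarity problem with positive definite $M$ and $\operatorname{skew}(M)\le s$, together with a division into blocks and a starting point, for which the expected error of (1.2) tends to infinity.*

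*Proof.* Apply Theorem 3.5 with $\beta=\alpha/2$ and $p$ large enough that $p^{-\beta}\le\lambda$. □

This should be compared with the two settings from which we started. With the full metric $M_s$, the step size of [1] depends only on skewness. With the block-diagonal metric and symmetric $M$, the step size $1$ is safe for every $p$ [4]. Corollary 4.2 shows that these two properties cannot be combined, even at arbitrarily small skewness.

For fixed $s>0$, Corollary 2.4 enlarges the step size in (1.3) from order $L^{-1}$ to order $L^{-\alpha}(1+\log L)^{-2}$. By (2.7), the number of block updates needed to reduce $\mathbb EV$ by a factor $\theta\in(0,1)$ is then
$$O\Big(\frac{p\,L^{\alpha}(1+\log L)^2}{\mu}\,\log\frac{2pL}{\mu\theta}\Big),$$
with a constant depending only on $s$. Since the examples of Section 3 admit $L=p$, no smaller power of $L$ gives a valid step size rule.

That obstruction belongs to the iteration (1.2) itself. It does not apply, for instance, to a two-loop scheme that holds $M_ax$ fixed while randomized minimization solves a symmetric subproblem of [1].

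## REFERENCES

[1] G. H-G. Chen and R. T. Rockafellar, "Convergence rates in forward-backward splitting," SIAM J. Optim. 7 (1997), 421–444.

[2] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: convergence rates and conditioning," Math. Oper. Res. 35 (2010), 641–654.

[3] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," SIAM J. Optim. 22 (2012), 341–362.

[4] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," Math. Programming 144 (2014), 1–38.

[5] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757, 2022.

[6] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," SIAM J. Optim. 25 (2015), 1221–1248.

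[7] ———, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence," Math. Programming 174 (2019), 433–451.

[8] G. Kotsalis, G. Lan and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation," SIAM J. Optim. 32 (2022), 2041–2073.

[9] J. Diakonikolas, "A block coordinate and variance-reduced method for generalized variational inequalities of Minty type," arXiv:2411.00979, 2024.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," SIAM J. Control 6 (1968), 89–108.

[11] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," SIAM J. Optim. 26 (2016), 57–95.

[12] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," Math. Programming 53 (1992), 99–110.

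[13] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," J. Machine Learning Res. 14 (2013), 567–599.

[14] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," J. Math. Anal. Appl. 32 (1970), 610–616.

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Lemma 5.1.1.
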